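# Byzantine-Resilient Aggregation Without Quantization Leakage Must Be Median-Like

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-resilient aggregation rules are defined over the reals, while information-theoretically private schemes evaluate them on quantized updates. The quantized aggregate can reveal information that the real aggregate does not. We determine when this leakage can be avoided. Consider any translation- and scale-equivariant rule that withstands one Byzantine user. We prove that it can be approximated with a bounded number of bits and zero leakage if and only if it is, in some basis, a coordinate-wise generalized order statistic. The converse covers every quantizer, field size and pattern of interaction. For permutation-invariant rules, it forces a worst-case error of order at least $\sqrt{\min(n,d)}$ standard deviations, for $n$ users in dimension $d$. We prove a separate impossibility result for the trust scores of FLTrust and ByITFL. Variable-length protocols remove the leakage to the federator for every continuous rule, but fail for all rotation-equivariant resilient rules once the users see the result.

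## I. Introduction

In federated learning (FL) [1], users compute model updates on their own data, and a federator combines these updates into a new model. Secure aggregation [2] lets the federator learn the combination and nothing else about the updates.

The mean is easy to aggregate securely, but one Byzantine user can move it anywhere. Resilient alternatives include Krum [3], the coordinate-wise median and trimmed mean [4], the geometric median [5], spectral rules such as SMEA [6], and the trust scores of FLTrust [7]. BREA [8] and ByzSecAgg [9] evaluate Krum-type rules on secret shares and disclose pairwise distances. ByITFL, by Xia, Hofmeister, Egger and Bitar [10], [11], evaluates polynomial trust scores and aims at perfect information-theoretic (IT) privacy.

These three schemes first quantize the updates, so their guarantees are relative to the aggregate of the *quantized* updates. This distinction matters even for sums. The inputs $(0,1)$ and $(\frac12,\frac12)$ have the same sum. After stochastic rounding to integers, the first sum is always $1$, while the second differs from $1$ half of the time. The example rescales to every grid.

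Feigenbaum et al. [12] identified this kind of leakage. They required the distribution of an approximation to depend only on the exact value, and showed that added noise achieves this up to a small statistical error. Exact private computation over the integers is studied in [13]. Analog schemes use real-valued messages, with positive leakage for polynomials [14] or zero leakage for sums [15]. The leakage inherent in exact nonlinear aggregates is studied in [16]. To our knowledge, it was not known which resilient rules can be approximated with finitely many bits and *zero* leakage.

We answer this question for all translation- and scale-equivariant rules, with no regularity assumption on the rule. With bounded communication, exactly the coordinate-wise generalized order statistics qualify (Theorem 1). This gives a precise form to the tension between resilience and privacy described in [10], and it has a dimension-dependent price in accuracy (Corollary 1). The proof first shows that resilience makes randomized quantization useless. It then shows that a rule compatible with a deterministic quantizer must select one user's value along each of $d$ directions. Coordinate-wise medians also arise in social choice, from the different hypothesis of strategy-proofness [17].

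We further rule out ReLU and polynomial trust scores (Theorem 2), although step-function scores are feasible. Proposition 1 and Theorem 3 treat variable-length communication. Table I summarizes some consequences.

**Table I.** Existence of arbitrarily accurate zero-leakage protocols, for $d\ge2$.

| Rule | Fixed length | Variable length | Variable length, publishable |
|---|---|---|---|
| Coordinate-wise median, $n$ odd | yes | yes | yes |
| Trimmed mean keeping at least two values | no | yes | not settled here |
| Geometric median, $n$ odd | no | yes | no |
| Krum | no | no | no |

## II. System Model and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\Omega$ for the open unit ball of $\mathbb R^d$, and $\mathrm{TV}$ for half the $\ell_1$ distance. For $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ and $a\in\mathbb R^d$, the tuple $x+a$ has entries $x_i+a$.

### A. System Model

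There are $n\ge3$ users, and user $i$ holds an update $x_i\in\Omega$. A rule is a map $f:(\mathbb R^d)^n\to\mathbb R^d$. It is *equivariant* if

$$f(\lambda x+a)=\lambda f(x)+a\qquad(\lambda>0,\ a\in\mathbb R^d).$$

It is *isotropic* if it also commutes with rotations. It is *resilient* if, for all $y,z$ and every position of $y$,

$$f(z,\dots,z,y,z,\dots,z)=z. \tag{1}$$

This is a minimal requirement. If an equivariant rule violates (1), scaling shows that one user can move the aggregate arbitrarily far while all others agree.

A *protocol* lets the users, the federator and possibly a trusted dealer exchange finite bit strings over private and broadcast channels. Each party has unlimited independent private randomness. Its messages are Borel functions of its input, its randomness and the messages it has seen. Any shared randomness must be communicated.

A protocol must terminate almost surely, so it has countably many transcripts $\tau$. It is a *$B$-bit* protocol if it has at most $2^B$ transcripts, and has *fixed length* if this holds for some $B$. Every scheme with a fixed finite field and a bounded number of transmitted symbols has fixed length.

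A transcript occurs exactly when each party's randomness is consistent with it. Hence

$$\Pr[\tau\mid x]=c_\tau\prod_{i=1}^n a_{\tau,i}(x_i), \tag{2}$$

where $c_\tau\in[0,1]$ and the $a_{\tau,i}$ are Borel functions into $[0,1]$. Let $M_i$ be the list of messages sent and received by party $i$, the federator being party $0$. The factor $a_{\tau,i}$ depends on $\tau$ only through $M_i$. Given $M_i$, the federator's randomness (for $i=0$) or a user's randomness carries no further information about the other parties' inputs. We write $W_x$ for the distribution of $M_0$.

### B. Threat Model and Defense Goals

The federator outputs an estimate $\hat g$. A protocol has *error* $\delta$ if $\Pr[\|\hat g-f(x)\|\le\delta]\ge2/3$ for every input. This implies

$$\|f(x)-f(x')\|>2\delta\quad\Longrightarrow\quad \mathrm{TV}(W_x,W_{x'})\ge1/3. \tag{3}$$

The *leakage* of the protocol is

$$\sup\{\mathrm{TV}(W_x,W_{x'}):f(x)=f(x')\}.$$

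Zero leakage is perfect functional privacy in the sense of [12]. For Borel rules, it means $I(x;M_0\mid f(x))=0$ for every distribution of the updates. This is the condition on the federator in [10], with the aggregate taken over the real updates. Our results do not contradict guarantees stated relative to a quantized aggregate.

A zero-leakage protocol is *publishable* if it ends with the federator sending $\hat g$ to every user, and the distribution of each $M_j$, $j\ge1$, depends only on $(x_j,f(x))$.

Our converses assume that everyone follows the protocol and that nobody colludes. They therefore also apply under stronger threat models.

## III. Leakage-Free Quantization

We give three constructions, all using the following form of the BGW theorem [18], [19]. Any function of inputs from finite sets, possibly randomized with rational probabilities, has a fixed-length protocol in which the federator receives only a fresh sharing of the result. Any $t<n/2$ curious users learn nothing about the other inputs. If $n>3b$, there is also a perfectly secure version in which $b$ Byzantine users can do no more than choose their inputs.

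### A. Order Rules

A *selector* is a function $m:\mathbb R^n\to\mathbb R$ that, for each permutation $\pi$, equals one fixed coordinate on the closed chamber $\{t_{\pi(1)}\le\dots\le t_{\pi(n)}\}$. Selectors generalize order statistics, which are exactly the permutation-invariant selectors. We call $f$ an *order rule* if there are linearly independent functionals $\xi_1,\dots,\xi_d$ and selectors $m_1,\dots,m_d$ with

$$\xi_k(f(x))=m_k\big(\xi_k(x_1),\dots,\xi_k(x_n)\big)\qquad(1\le k\le d). \tag{4}$$

Applying a nondecreasing map to all coordinates preserves each closed chamber. Selectors therefore commute with rounding, as is well known for medians [20]. Each user submits the integers $\lfloor\xi_k(x_i)/\eta\rfloor$, and BGW evaluates the selectors. The federator learns exactly the integers $\lfloor\xi_k(f(x))/\eta\rfloor$. This protocol has fixed length and zero leakage, is publishable, and has error tending to zero with $\eta$.

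### B. Means and Step-Function Trust Scores

Let $f(x)=\sum_iw(x_i)x_i/\sum_iw(x_i)$, where $w$ is Borel and takes finitely many nonnegative rational values. Set $f=0$ when all weights vanish.

For coordinate $k$, user $i$ submits its weight and a random bit with mean $(1+x_{ik})/2$. BGW picks a secret user with probability proportional to its weight and outputs that user's bit, or a fair bit if all weights vanish. The output bit has mean $(1+f_k(x))/2$. Taking $\lceil3d/\delta^2\rceil$ independent repetitions per coordinate gives error $\delta$ and zero leakage.

### C. Continuous Rules at Random Precision

**Proposition 1.** *Let $f$ be bounded and uniformly continuous on $\Omega^n$. For every $\delta>0$, there is a variable-length protocol with error $\delta$ and zero leakage. If $f$ is $\Lambda$-Lipschitz in the maximum norms, the users truncate their coordinates to a random number $L$ of bits, independent of the updates, with $\mathbb EL=O(\log(2d)+\log(2+\Lambda/\delta))$.*

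*Proof.* Put $\eta=\delta/\sqrt d$ and consider one coordinate $y=f_k(x)/\eta$. Let $p$ be $4\operatorname{dist}(y,\mathbb Z)-\frac12$, clipped to $[0,1]$. We want a bit $\sigma$ with mean $p$. If $\sigma=1$, we output $\lfloor y\rfloor+\frac12$. If $\sigma=0$, we output the integer nearest to $y$. The output is within $\frac12$ of $y$, and its distribution depends only on $y$. Given $\sigma$, it can be computed from any approximation of $y$ within $1/8$.

Choose increasing $L_j$ such that evaluating $f$ on updates truncated toward zero to $L_j$ bits gives $y$ within $2^{-j-4}$. We obtain $\sigma$ by a greedy expansion in the manner of Keane and O'Brien [21]. Set

$$r_0=p,\qquad r_j=(3r_{j-1}-\sigma_j)/2.$$

The $L_j$-bit truncations determine $r_{j-1}$ within $4(3/2)^{j-1}2^{-j-4}<1/6$. Let $\sigma_j=1$ if this approximation is at least $1/2$, and $\sigma_j=0$ otherwise. By induction $r_j\in[0,1]$, so

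$$p=\sum_{j\ge1}\tfrac13\left(\tfrac23\right)^{j-1}\sigma_j.$$

Thus $\sigma=\sigma_J$ has mean $p$ when $\Pr[J=j]=\frac13(\frac23)^{j-1}$.

One user draws independent copies $J_1,\dots,J_d$ and sends them to the other users. The output is then a function of the truncations to $L=L_{\max_kJ_k}$ bits. The users evaluate it by BGW and send the federator a fresh sharing in a format independent of the $J_k$. In the Lipschitz case we can take $L_j=j+O(\log(2+\Lambda/\eta))$, and $\mathbb E\max_kJ_k=O(\log(2d))$. ∎

This construction relies on the federator learning nothing about the $J_k$, including through the volume or duration of the users' traffic.

## IV. Theoretical Analysis

Our main result states that Section III-A covers every equivariant resilient rule that can be handled at fixed length.

**Theorem 1.** *Let $f$ be equivariant and resilient.*

1. *If $f$ is an order rule, then for every $\delta>0$ it has a fixed-length protocol with error $\delta$ and zero leakage.*
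2. *Otherwise, for every $B$ there is $\varepsilon>0$ such that every $B$-bit protocol with error $1/16$ has leakage at least $\varepsilon$.*

The first part was proved above. The second needs three lemmas.

**Lemma 1.** *If $f$ is equivariant and discontinuous, there is $\varepsilon_0>0$ such that every protocol with error $1/16$, of fixed or variable length, has leakage at least $\varepsilon_0$.*

*Proof.* Take $x^k\to x$ such that $h_k=f(x^k)-f(x)$ has norm at least some $\gamma>0$. After scaling, all these updates have norm below $1/4$. Fix a protocol with leakage $\varepsilon$, and put

$$e_k(a)=\mathrm{TV}(W_{x^k+a},W_{x+a}),\qquad\|a\|<1/2.$$

Translation is continuous in $L^1$. By (2), $\Pr[\tau\mid x^k+a]\to\Pr[\tau\mid x+a]$ in $L^1(da)$ for every $\tau$. Both sides sum to one over $\tau$, so $\int e_k\to0$. By (3), $\|h_k\|\le1/8$ for large $k$.

Let $m$ be the least integer with $m\|h_k\|>1/8$. Then $m\|h_k\|\le1/4$ and $m\le1+1/(8\gamma)$. The inputs $x^k+a$ and $x+a+h_k$ have the same aggregate. Hence, for $\|a\|<1/4$,

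$$\tfrac13\le\mathrm{TV}(W_{x+a},W_{x+a+mh_k})\le\sum_{l=0}^{m-1}\big(e_k(a+lh_k)+\varepsilon\big).$$

Averaging over $a$ and letting $k\to\infty$ gives $1/3\le(1+1/(8\gamma))\varepsilon$. ∎

The next lemma is the only step in the proof of Theorem 1 that uses resilience. A *box* is a product of $n$ arbitrary sets.

**Lemma 2.** *Let $f$ be resilient. Suppose that*

$$W_x=\sum_{\tau=1}^Nw_\tau\prod_{i=1}^na_{\tau,i}(x_i),\qquad w_\tau\in\mathbb R^N, \tag{5}$$

*depends on $x\in\Omega^n$ only through $f(x)$, where the $a_{\tau,i}$ are arbitrary real functions. Then $\varphi(z)=W_{(z,\dots,z)}$ takes finitely many values on $\Omega$. Moreover, if $U\subseteq\Omega$ and $f(U^n)\subseteq\Omega$, every level set of $W$ in $U^n$ is a finite union of boxes.*

*Proof.* Put $\Phi_i(z)=(a_{\tau,i}(z))_\tau$, and let $H_i$ be the affine hull of $\Phi_i(\Omega)$. By (5), $W_x=T(\Phi_1(x_1),\dots,\Phi_n(x_n))$ for a multilinear map $T$. Fix $z$ and $i$. By (1), the map

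$$q\longmapsto T(\Phi_1(z),\dots,\Phi_{i-1}(z),q,\Phi_{i+1}(z),\dots,\Phi_n(z))$$

is constant on $\Phi_i(\Omega)$. Being linear, it is constant on $H_i$.

Consequently, $(\Phi_1(z),\dots,\Phi_n(z))$ is a critical point of each coordinate of $T$, viewed as a polynomial on $H_1\times\dots\times H_n$. A real polynomial has finitely many critical values: they form a semialgebraic subset of $\mathbb R$ [22], which is null by Sard's theorem. Thus $\varphi$ has finite range.

On $U^n$ we have $W=\varphi\circ f$, so $W$ has finite range there. Fixing $x_i$ gives a function of the other updates. By (5), these functions lie in a finite-dimensional space, so they are determined by their values at one finite set of points. There are therefore finitely many of them. Partition $U$ according to which function $x_i$ gives, separately for each $i$. Then $W$ is constant on each product of classes. ∎

**Lemma 3.** *Let $f$ be continuous and equivariant. Let $S_0\subset\mathbb R^d$ be bounded and dense in some ball. Suppose that every point of $\overline{S_0}$ is the center of an open ball $U$ such that $f^{-1}(S_0)\cap U^n$ is a finite union of boxes. Then $f$ is an order rule.*

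*Proof.* Let $Z=f^{-1}(0)$, which is invariant under positive scaling. The map $(z,u)\mapsto u+z$ is a homeomorphism from $\mathbb R^d\times Z$ onto $(\mathbb R^d)^n$, under which $f$ is the first projection. Thus $f^{-1}$ commutes with closure and interior.

Finite unions of boxes are preserved by complement and closure. We may therefore replace $S_0$ by $S=\overline{\operatorname{int}\overline{S_0}}$, and take the factors of the boxes to be closed in $U$. The set $S$ is nonempty, compact and equal to the closure of its interior.

Let $K_z$ be the set of vectors $v$ such that $1_S(z'+sv)=1_S(z')$ for all $(z',s)$ in some neighborhood of $(z,0)$. This is a linear subspace. Fix $v\ne0$ and put

$$D=\{z:v\notin K_z\}.$$

The set $D$ is a closed subset of $S$. It contains any point $z^*$ of $S$ that maximizes $\langle v,\cdot\rangle$. Let $U$ be the ball given for $z^*$, of radius $2\rho$.

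Let $E\subset U$ be the union of the relative boundaries of all factors of the boxes. It is closed in $U$ and nowhere dense. Call $x\in U^n$ *pure* if, for some $i$, we have $x_j\notin E$ for all $j\ne i$. Pure points form an open set. At a pure point, membership of each $x_j$, $j\ne i$, in each factor is locally constant. Hence there is $A\subseteq U$ with

$$1_S(f(x'))=1_A(x'_i) \tag{6}$$

whenever $x'_i\in U$ and the other $x'_j$ are close to $x_j$.

*Step 1: pure points are dense in $f^{-1}(D)\cap U^n$.* Let $x$ belong to this set. There are arbitrarily small $a$ and $s$ with $f(x)+a\in S$ and $f(x)+a+sv\notin S$. Since $S$ is the closure of its interior, we can arrange that $f(x)+a\in\operatorname{int}S$. Then $y=x+a$ satisfies the open conditions

$$f(y)\in\operatorname{int}S,\qquad f(y+sv)\notin S.$$

Perturb $y$ so that all $y_j$ and $y_j+sv$ avoid $E$.

Now replace $y_j$ by $y_j+sv$, one user at a time. At some user $i$, membership of the aggregate in $S$ changes. Keep the other updates as they are at that step, so that (6) holds. The function $1_A$ is not constant on the segment from $y_i$ to $y_i+sv$. At some point $q$ of the segment, it is therefore not locally constant along the segment.

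Let $x'$ be the resulting pure input with $x'_i=q$. For small $r$, equation (6) gives $1_S(f(x')+rv)=1_A(q+rv)$. Hence $f(x')\in D$, and $x'$ can be taken arbitrarily close to $x$.

*Step 2: choice of one output.* Put

$$D'=\{z\in D:\|z-z^*\|<\rho\},\qquad Z'=\{u\in Z:\|u_i\|<\rho\text{ for all }i\}.$$

For each nonempty member $O$ of a countable base of $Z'$, consider the points $z\in D'$ such that $u+z$ is pure for some $u\in O$. They form an open subset of $D'$, which is dense by Step 1. Since $D'$ is nonempty and locally compact, Baire's theorem gives one $z\in D'$ such that $u+z$ is pure for a dense set of $u\in Z'$.

*Step 3: a direction in which $f$ selects.* Fix this $z$ and such a $u$, and apply (6) at $u+z$. For $z'$ near $z$ and small $s$, the inputs

$$(1+s)u+z'\qquad\text{and}\qquad u+(z'+su_i)$$

have the same $i$-th update. Their aggregates are $z'$ and $z'+su_i$. Thus $1_S(z')=1_S(z'+su_i)$, that is, $u_i\in K_z$.

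Since $v\notin K_z$, there is a linear functional $\xi$ that vanishes on $K_z$ and has $\xi(v)\ne0$. We have shown that $\prod_i\xi(u_i)=0$ on a dense subset of $Z'$. By continuity and scaling, this holds on all of $Z$. Taking $u=x-f(x)$ yields

$$\xi(f(x))\in\{\xi(x_1),\dots,\xi(x_n)\}\qquad\text{for all }x. \tag{7}$$

*Step 4: the basis.* As $v\neq0$ was arbitrary, the functionals satisfying (7) span the dual space. Choose a basis among them. For each basis element $\xi$, the inputs with a given strict ordering of the $\xi(x_i)$ form a convex set. By continuity, (7) holds with one fixed index on this set, and hence on its closure. This is (4). ∎

*Proof of Theorem 1, part 2.* Suppose that a sequence of $B$-bit protocols has error $1/16$ and leakage tending to zero. By Lemma 1, $f$ is continuous.

By (2), each protocol has the form (5) with $N=2^B$, $w_\tau\in[0,1]^N$ and $a_{\tau,i}(z)\in[0,1]$. By Tychonoff's theorem, these parameters have a cluster point under pointwise convergence. The resulting $W$ has the form (5), satisfies (3), and depends only on $f(x)$. It need not be measurable, which Lemmas 2 and 3 do not require.

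By Lemma 2, $\varphi$ has finitely many level sets. By (3), each has diameter at most $1/8$. Since they cover the ball of radius $1/16$ about the origin, one of them, $S_0$, is dense in a smaller ball inside it. In particular, $\overline{S_0}\subset\Omega$.

By continuity, each $z\in\overline{S_0}$ is the center of a ball $U\subseteq\Omega$ with $f(U^n)\subseteq\Omega$. The set $f^{-1}(S_0)\cap U^n$ is a level set of $W$ in $U^n$, hence a finite union of boxes. Lemma 3 shows that $f$ is an order rule. ∎

A trimmed mean that keeps at least two values violates (7) on generic collinear inputs, so it is excluded. The next result excludes all isotropic resilient rules, including Krum and the geometric median, and bounds the accuracy of what remains. We write $\bar x$ and $\operatorname{Cov}(x)$ for the empirical mean and covariance.

**Corollary 1.** *Let $f$ be equivariant and resilient, with a fixed-length protocol of error $1/16$ and zero leakage.*

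1. *If $d\ge2$, then $f$ is not isotropic.*
2. *If $f$ is permutation-invariant, there is an input with*
$$\|f(x)-\bar x\|^2\ge c\min(n,d)\,\|\operatorname{Cov}(x)\|>0,$$
*where $c>0$ is an absolute constant.*

*Proof.* By Theorem 1, $f$ is an order rule, and in particular continuous.

1) If $f$ is isotropic, (7) holds for every $\xi$. Then $\prod_i\xi(f(x)-x_i)$ is the zero polynomial in $\xi$, so $f(x)\in\{x_1,\dots,x_n\}$. For $d\ge2$, the inputs with pairwise distinct updates form a connected dense set. By continuity, $f(x)=x_i$ for one fixed $i$, contradicting (1).

2) Rescale the $\xi_k$ so that the dual basis vectors $v_k$ have unit norm. Each $m_k$ returns the $r_k$-th smallest value for some $r_k$. Put $\ell=\min(n,d)$ and $m=\lfloor n/2\rfloor$. Let $s_k=-1$ if $r_k\le m$, and $s_k=1$ otherwise. Averaging over subsets $J\subseteq\{1,\dots,\ell\}$ gives one for which $z=\sum_{k\in J}s_kv_k$ satisfies $\|z\|^2\ge\ell/4$.

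By the Gram–Schmidt walk theorem [23], any unit vectors $v_k$ admit random signs such that $Y=\sum_{k\in J}\pm v_k$ satisfies $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$. It follows that $\mathbb Ee^{\langle\theta,Y\rangle^2/160}\le\sqrt2$ for unit $\theta$. Take $m$ independent copies, and a $\frac12$-net of the unit sphere of the span with at most $5^\ell$ points. Since $5^\ell2^{m/2}e^{-2n}<1$, some realization $y_1,\dots,y_m$ has $\sum_l\langle\theta,y_l\rangle^2\le320n$ on the net. Hence $\|\sum_ly_ly_l^{\mathsf T}\|\le1280n$.

Use the updates $\pm y_1,\dots,\pm y_m$, together with $z$ if $n$ is odd. Checking each coordinate gives $f(x)=z$. Moreover,

$$\|z-\bar x\|\ge\tfrac23\|z\|,\qquad\|\operatorname{Cov}(x)\|\le2560+\|z\|^2/n.$$

The claim follows from $\|z\|^2\ge\ell/4$ and $n\ge\ell$. Scaling places the updates in $\Omega$. ∎

This error occurs without any attack. In contrast, SMEA tolerates $b\le n/3$ Byzantine users with squared error $O(b/n)$ times the norm of the honest covariance, in every dimension [6].

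We next turn to trust scores, which are not translation-equivariant. Here the updates are unit vectors, $e$ is the public normalized root update, and

$$f_h(x)=\frac{\sum_ih(\langle e,x_i\rangle)\,x_i}{\sum_ih(\langle e,x_i\rangle)}$$

wherever the denominator is nonzero. FLTrust uses $h(t)=\max(0,t)$, and ByITFL uses a polynomial.

**Theorem 2.** *Let $n\ge4$ and $d\ge3$, and let $h$ agree with a nonconstant polynomial on some interval $(0,t_0)$. Then $f_h$ has no fixed-length protocol with zero leakage and error $\delta<1$.*

For FLTrust this is sharp, since the constant estimate $0$ has error $1$.

*Proof.* The function $t+h/h'$ is not constant, because otherwise $h$ would be a multiple of $1/(t-c)$. Shrink $t_0<1$ so that, on $(0,t_0)$, this function is injective and neither $h$ nor $h'$ vanishes.

Let $X$ be the band of unit vectors $y=te+\sqrt{1-t^2}\,\omega$, where $0<t<t_0$ and $\omega\perp e$ is a unit vector. Put $\Gamma(y)=h(t)(1,y)\in\mathbb R^{d+1}$. The map $(y_1,y_2)\mapsto\Gamma(y_1)+\Gamma(y_2)$ is a submersion wherever $t_1<t_2$ and $\omega_1,\omega_2$ are linearly independent. Indeed, varying the $\omega_i$ spans $\{0\}\times e^\perp$. In the remaining two coordinates, varying the $t_i$ gives the independent vectors $h'(t_i)\big(1,\,t_i+h(t_i)/h'(t_i)\big)$.

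Let $P$ be a connected component of this set of pairs. It is invariant under rotations about $e$ and contains pairs arbitrarily close to $(\omega,\omega)$ for every unit $\omega\perp e$. Restrict the inputs to $(x_1,x_2)\in P$ and $(x_3,\dots,x_n)\in P\times X^{n-4}$. The sums $s$ and $s'$ of $\Gamma$ over these two groups range over connected open sets $U,U'\subset\mathbb R^{d+1}$.

The aggregate depends only on $s+s'$ and is unchanged when this sum is rescaled. By zero leakage, each coordinate of $W$ is a bounded function $G(s,s')$ with the same two properties. It is Borel, since submersions have continuous local sections. By (2), it is a finite sum of products of a function of $s$ and a function of $s'$. In a shortest such sum, the factors are linear combinations of sections of $G$, hence bounded and Borel. After removing dependencies that hold almost everywhere, we have

$$G(s,s')=\sum_{k=1}^r\alpha_k(s)\beta_k(s')\quad\text{a.e.},$$

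with each family linearly independent modulo null functions.

Choose smooth compactly supported $\chi_l$ on $U'$ with $\int\beta_k\chi_l=1_{\{k=l\}}$. Then $\alpha_l(s)=\int G(s,s')\chi_l(s')\,ds'$ almost everywhere. This is a convolution with a smooth function, so we may take $\alpha_l$ smooth, and likewise $\beta_l$.

The smooth function $\tilde G=\sum_k\alpha_k\beta_k$ satisfies $\partial_{s_j}\tilde G=\partial_{s'_j}\tilde G$. Integrating against the $\chi_l$ gives $\partial_j\alpha=C_j\alpha$ for constant matrices $C_j$. Solving these equations one coordinate at a time shows that $\alpha$ locally agrees with an entire function. As $U$ is connected, it agrees with one entire function throughout. The same holds for $\beta$, so $\tilde G$ extends to an entire function.

Scale invariance gives $(s\cdot\nabla_s+s'\cdot\nabla_{s'})\tilde G=0$ on $U\times U'$, and hence everywhere. Thus $\tilde G$ is constant on rays and equals $\tilde G(0)$. So $W$ is almost everywhere constant on $U\times U'$.

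On these inputs, the aggregate is a convex combination of the updates. It is therefore arbitrarily close to $\omega$ and to $-\omega$ on suitable nonempty open subsets of $U\times U'$. This contradicts (3) for $\delta<1$. ∎

Finally, in FL the users normally see the updated model. For isotropic rules, this closes the route of Proposition 1.

**Theorem 3.** *Let $d\ge2$, and let $f$ be isotropic and resilient. There is $\delta_0>0$ such that no publishable protocol, even of variable length, has error $\delta_0$.*

*Proof.* We take $\delta_0\le1/16$, so by Lemma 1 we may assume that $f$ is continuous. As in the proof of Corollary 1, $f$ cannot always return one of the updates. On the nonempty open set where it does not, $f$ is not locally constant, by translation equivariance. So there are $x$ and $j$ such that $x_j\ne f(x)$ and arbitrarily small changes of $x_j$ change $f(x)$.

Normalize so that $f(x)=0$ and $\|x_j\|=1$. Let $V\subseteq\Omega$ be a ball of radius $\rho$ about $0$ with $f(V^n)\subseteq\Omega$. Put $r=\rho/(4\max_i\|x_i\|)$.

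Fix a publishable protocol, and write inputs as $(u,y)$, where $u$ is the update of user $j$. By (2), $\Pr[M_j=\mu\mid u,y]=\alpha_\mu(u)\beta_\mu(y)$. Put $\psi_\mu(z)=\beta_\mu(z,\dots,z)$. By (1), the input $(u,z,\dots,z)$ has aggregate $z$. Publishability therefore gives

$$\beta_\mu(y)=\psi_\mu(f(u,y))\qquad\text{on }V^n\text{ whenever }\alpha_\mu(u)>0. \tag{8}$$

Recall that every Borel set differs by a meager set from a unique regular open set, that is, a set equal to the interior of its closure. Avoiding countably many meager sets, choose $u_0$ with $\|u_0\|<\rho/4$ such that, whenever $\alpha_\mu(u_0)>0$, the set $\{\alpha_\mu>0\}$ is comeager in a ball $U_\mu\subseteq V$ about $u_0$.

Fix such a $\mu$ and a rational $\theta$. Let $O$ be the regular open set associated with $\{\psi_\mu>\theta\}$. Since $f$ is continuous and open, $f^{-1}$ preserves meager sets, regular open sets and boundaries. By (8), within $U_\mu\times V^{n-1}$ the set $f^{-1}(O)$ agrees up to a meager set with $U_\mu\times\{\beta_\mu>\theta\}$. By uniqueness, it is exactly a product with first factor $U_\mu$. Hence, on $U_\mu\times V^{n-1}$, whether $f(u,y)\in\partial O$ does not depend on $u$.

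Suppose that $z\in\partial O$ and $0<\|z-u_0\|<r$. Choose a positive multiple $R_0$ of a rotation with $R_0x_j=u_0-z$. Change $x_j$ by a sufficiently small amount to obtain $x'$ with $f(x')\ne0$. For all scaled rotations $R$ near $R_0$, the inputs $Rx+z$ and $Rx'+z$ lie in $U_\mu\times V^{n-1}$ and differ only at user $j$. The first has aggregate $z$, so $z+Rf(x')\in\partial O$. These points fill an open set, which is impossible for the boundary of an open set.

The punctured ball of radius $r$ about $u_0$ is connected, so it lies inside $O$ or is disjoint from $O$. This holds for every rational $\theta$. Hence $\psi_\mu$ is constant on a comeager subset of that ball. Intersecting over $\mu$, the distribution of $M_j$ on input $(u_0,z,\dots,z)$ is the same for a comeager set of $z$ in the ball. Two such points are more than $r$ apart. Since $M_j$ contains $\hat g$, the protocol cannot have error $\delta_0=\min(1/16,r/2)$. ∎

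## V. Conclusion

We characterized the equivariant Byzantine-resilient rules that can be approximated with bounded communication and no leakage beyond the real aggregate. They are exactly the resilient order rules, and the permutation-invariant ones lose a factor of order at least $\sqrt{\min(n,d)}$ in worst-case accuracy. For trust scores, step functions admit zero leakage at fixed length, whereas ReLU and nonconstant polynomials do not.

The lower bound on the leakage in Theorem 1 comes from compactness and is not explicit. It is consistent with small positive leakage at moderate precision, and its rate of decay in $B$ remains open. Also open is the classification of non-isotropic rules under publishable variable-length protocols.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

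[2] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *ACM CCS*, 2017.

[3] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," *NeurIPS*, 2017.

[4] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," *ICML*, 2018.

[5] K. Pillutla, S. M. Kakade, and Z. Harchaoui, "Robust aggregation for federated learning," *IEEE Trans. Signal Process.*, 2022.

[6] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "On the privacy-robustness-utility trilemma in distributed learning," *ICML*, 2023.

[7] X. Cao, M. Fang, J. Liu, and N. Z. Gong, "FLTrust: Byzantine-robust federated learning via trust bootstrapping," *NDSS*, 2021.

[8] J. So, B. Güler, and A. S. Avestimehr, "Byzantine-resilient secure federated learning," *IEEE J. Sel. Areas Commun.*, 2021.

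[9] T. Jahani-Nezhad, M. A. Maddah-Ali, and G. Caire, "ByzSecAgg: A Byzantine-resistant secure aggregation scheme for federated learning based on coded computing and vector commitment," arXiv:2302.09913, 2023.

[10] Y. Xia, C. Hofmeister, M. Egger, and R. Bitar, "Byzantine-resilient secure aggregation for federated learning without privacy compromises," arXiv:2405.08698, 2024.

[11] Y. Xia, C. Hofmeister, M. Egger, and R. Bitar, "Perfect privacy for discriminator-based Byzantine-resilient federated learning," arXiv:2506.13561, 2025.

[12] J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. J. Strauss, and R. N. Wright, "Secure multiparty computation of approximations," *ACM Trans. Algorithms*, 2006.

[13] B. Chor, M. Geréb-Graus, and E. Kushilevitz, "Private computations over the integers," *SIAM J. Comput.*, 1995.

[14] M. Soleymani, H. Mahdavifar, and A. S. Avestimehr, "Analog Lagrange coded computing," arXiv:2008.08565, 2020.

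[15] D. Jaramillo-Velez, C. Rajput, R. Freij-Hollanti, C. Hollanti, and A. Graell i Amat, "Perfectly-private analog secure aggregation in federated learning," arXiv:2509.08683, 2025.

[16] W. Yu, J. S. Gundersen, R. Heusdens, and Q. Li, "When is distributed nonlinear aggregation private? Optimality and information-theoretical bounds," arXiv:2601.13001, 2026.

[17] K. H. Kim and F. W. Roush, "Nonmanipulability in two dimensions," *Math. Social Sci.*, 1984.

[18] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," *STOC*, 1988.

[19] G. Asharov and Y. Lindell, "A full proof of the BGW protocol for perfectly secure multiparty computation," *J. Cryptology*, 2017.

[20] J. P. Fitch, E. J. Coyle, and N. C. Gallagher, "Median filtering by threshold decomposition," *IEEE Trans. Acoust., Speech, Signal Process.*, 1984.

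[21] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, 1994.

[22] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[23] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: A cure for the Banaszczyk blues," *STOC*, 2018.
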